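# The k-batch consolidation problem for fixed k: an (H_k + ε)-approximation and NP-hardness within ln k − O(ln ln k)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-batch consolidation problem, splittable orders are to be processed in as few unit batches as possible, each holding at most $k$ pairwise compatible items. Hong, Park and Chang approximate the problem within twice the factor of the $k$-set cover problem, and in particular within $2H_k-1$, where $H_k=1+\frac12+\cdots+\frac1k$. We halve the leading term. For every fixed $k\ge2$ and $\epsilon>0$, we give a deterministic polynomial time $(H_k+\epsilon)$-approximation. For every sufficiently large fixed $k$, a second algorithm attains $H_k-0.64$. For $k=2$, we lower the known factor $\frac32$ to $1.498$. We also prove that, for every sufficiently large fixed $k$, approximation within $\ln k-O(\ln\ln k)$ is NP-hard. Thus the leading term is optimal unless P = NP.

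*Key words:* $k$-batch consolidation problem, approximation algorithm, inapproximability, $k$-set cover problem, local search

## 1 Introduction

Let $V$ be a finite set of items with positive rational orders $r(v)$, and let $G=(V,E)$ be a graph joining the compatible pairs of items. A *batch* is a nonempty clique of at most $k$ items, together with nonnegative amounts of these items totalling at most 1. A *solution* is a family of batches in which the amounts of each item $v$ add up to $r(v)$. The *$k$-batch consolidation problem* asks for a solution with the fewest batches, whose number we write as $OPT(G,r)$. Throughout, $k\ge2$ is fixed, and all algorithms are deterministic and run in polynomial time for fixed parameters.

Batch consolidation was introduced by Lee et al. [12] for production planning in raw material industries. Hong, Park and Chang [10] related it to the $k$-set cover problem, in which a ground set must be covered by the fewest members of a given family of sets of size at most $k$. They turn any $\rho_k$-approximation for $k$-set cover into a $2\rho_k$-approximation for $k$-batch consolidation. With the algorithm of [3], this gives $2H_k-1$. The best published set cover factors we know are $\rho_3=\frac43$ [3] and those of Fürer and Yu [6], who obtain $\rho_4\approx1.5208$ and $\rho_k=H_k-(\frac43-\ln2)+o(1)$ as $k\to\infty$. For $k=2$, Chang et al. [2] give a specialized $\frac32$-approximation.

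We improve the resulting factor for every $k\ge2$.

| $k$ | Earlier factor | This paper |
|---|---|---|
| $2$ | $3/2$ | $1.498$ (Theorem 4.10) |
| $3$ | $8/3$ | $11/6+\epsilon$ (Theorem 4.6) |
| any $k\ge 3$ | $2\rho_k$ | $H_k+\epsilon$ (Theorem 4.6) |
| sufficiently large | about $2H_k-1.28$ | $H_k-0.64$ (Corollary 4.4) |

The last line comes from a reduction that uses set cover algorithms as black boxes. For any constant $\gamma$, a factor $H_k-\gamma+o(1)$ for $k$-set cover yields a factor $H_k-\gamma+o(1)$ for $k$-batch consolidation.

The lower bound proved in [10] is $1.0021$, and that paper asks whether it can be raised to the order of $\log k$. We raise it to $\ln k-O(\ln\ln k)$ for large $k$. Trevisan [16], refining Feige [5], proved this bound for $k$-set cover. His theorem does not apply directly here, because elements that pairwise share a set need not all lie in one set.

When $G$ is complete, the problem is that of packing splittable items with cardinality constraints, for which Epstein and van Stee [4] give an approximation scheme. As they do, we cut a forest-like solution into small pieces. Our local search adapts to split items the algorithm of Gupta, Lee and Li [7] for weighted set cover.

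Section 2 collects structural facts about solutions. Section 3 proves the lower bound, Section 4 presents the algorithms, and Section 5 lists the remaining questions.

## 2 Preliminaries

We write $r(X)=\sum_{v\in X}r(v)$, and likewise for other functions on items. Clearly $OPT(G,r)\ge r(V)$ and $OPT(G,r)\ge|V|/k$.

The *incidence graph* of a solution joins each batch to its items. The solution is *acyclic* if this graph is a forest, and its *components* are those of this graph.

**Proposition 2.1** ([10, Propositions 2.1 and 2.2]) *Every instance has an acyclic optimal solution. If $r(v)\ge\deg(v)+1$, then some optimal solution contains $\lfloor r(v)-\deg(v)\rfloor$ full batches of $v$ alone.*

Setting such batches aside, and reporting only their number, preserves any approximation factor. We therefore assume $r(v)\le|V|$ for all $v$.

**Proposition 2.2** *From a cover of $V$ by $c$ cliques of size at most $k$, one can construct a solution with at most $c+r(V)$ batches.*

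**PROOF.** Make the cliques disjoint. The orders of a clique $C$ can be poured consecutively into $\lceil r(C)\rceil\le1+r(C)$ batches. □

The batches of an optimal solution form such a cover. Hence Proposition 2.2 already replaces the factor $2\rho_k$ by $\rho_k+1$.

**Proposition 2.3** *Fix an integer $\Lambda\ge1$ and let $L=k^2\Lambda^2$. One can construct in polynomial time an instance $(G',r')$ with all orders at most $\Lambda$ such that:*

1. *any solution of $(G',r')$ gives a solution of $(G,r)$ with the same number of batches;*
2. *$(G',r')$ has an acyclic solution $\mathcal B^*$ with at most $(1+\frac1\Lambda)^2OPT(G,r)$ batches, in which each component has at most $L$ items and at most $L$ batches.*

**PROOF.** Replace each $v$ by $\lceil r(v)/\Lambda\rceil$ copies, all of order $\Lambda$ except the last, which takes the remainder. Two copies are adjacent when their originals are. The first statement is immediate.

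Take an optimal solution of $(G,r)$. Lay the amounts of $v$ end to end, and divide this interval among the copies of $v$. Each of the fewer than $r(v)/\Lambda$ division points cuts at most one amount, and we move the part after the cut to a new batch. Thus $m':=OPT(G',r')\le(1+\frac1\Lambda)OPT(G,r)$.

Now take an acyclic optimal solution of $(G',r')$ and root each tree at a batch. While some item still connected to one of these roots has at least $\Lambda^2$ batches among its descendants, choose a lowest such item and delete it from all its batches. Each deletion separates at least $\Lambda^2$ batches from the roots, so there are at most $m'/\Lambda^2$ deletions.

Every resulting tree has a batch on top, with at most $k$ children, each having fewer than $\Lambda^2$ batches below it. So the tree has at most $k\Lambda^2$ batches and at most $k^2\Lambda^2$ items. Discard empty batches, and process each deleted item alone in at most $\Lambda$ new batches. This adds at most $m'/\Lambda$ batches. □

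## 3 Inapproximability

A *label cover* instance consists of a simple biregular bipartite graph with sides $P$ and $Q$, alphabets $\Sigma$ and $\Gamma$, and a surjection $\varphi_{pq}:\Sigma\to\Gamma$ for each edge $pq$. Labels $\sigma_p\in\Sigma$ and $\tau_q\in\Gamma$ *satisfy* the edge $pq$ if $\varphi_{pq}(\sigma_p)=\tau_q$.

We use the following standard consequence of the PCP theorem [1] and of parallel repetition [15], applied to the clause–variable game of 3SAT-5 [5].

**Theorem 3.1** *There is a constant $c$ such that, for each fixed $0<\delta<\frac12$, it is NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can. This holds with both degrees and both alphabet sizes at most $\delta^{-c}$.*

Our reduction builds on the random partition systems of [5], with constant parameters as in [16]. To prevent unintended cliques, we replace each set by many copies and distribute its elements among them at random. Guruswami and Lee [8] use a similar sparsification to prevent unintended subgraphs.

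**Theorem 3.2** *There are constants $C$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate the $k$-batch consolidation problem within $\ln k-C\ln\ln k$. This holds even if every order is $\frac1k$.*

**PROOF.** Let $\lambda=\ln k$ and apply Theorem 3.1 with $\delta=\lambda^{-5}$. Put

$$\Delta=\lceil\lambda^{5c}\rceil,\quad D=\Big\lfloor\frac{k}{\lambda\Delta}\Big\rfloor,\quad T=\ln\frac{D}{16\Delta^2},\quad R=\Delta^3D,\quad N=\lceil7R^3T\rceil.$$

These numbers depend only on $k$. We have $T=\ln k-O(\ln\ln k)$, and $5\le T\le\lambda$ for large $k$.

*Construction.* Each $q\in Q$ owns $DN$ items of order $\frac1k$. An item $v$ of $q$ makes the following choices, all uniform and independent:

- for each $\tau\in\Gamma$, a neighbour $h_v(\tau)$ of $q$;
- for each neighbour $p$ of $q$ and each $\sigma\in\Sigma$, an index $\iota_v(p,\sigma)\in\{1,\dots,N\}$.

There is a set $S(p,\sigma,i)$ for each $p\in P$, $\sigma\in\Sigma$ and $1\le i\le N$. Sets, and families of sets, are identified by these indices. An item $v$ of $q$ belongs to $S(p,\sigma,i)$ exactly when $p$ is a neighbour of $q$, $h_v(\varphi_{pq}(\sigma))=p$ and $\iota_v(p,\sigma)=i$. By surjectivity, every item lies in some set. Two items are compatible if they share a set.

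*Fixing the random choices.* For a family $\mathcal A$ of sets, let $u_q(\mathcal A)$ be the probability that an item of $q$ lies in no member of $\mathcal A$. Call $q$ *deviant* if, for some $\mathcal A$ with $u_q(\mathcal A)\ge e^{-T}$, fewer than $N$ items of $q$ avoid $\mathcal A$.

For one such $\mathcal A$, the expected number of avoiding items is at least $16\Delta^2N$. By the Chernoff bound, fewer than $N$ items avoid it with probability at most $e^{-2\Delta^2N}$. At most $\Delta^2N$ sets can contain items of $q$. Hence $q$ is deviant with probability at most $2^{\Delta^2N}e^{-2\Delta^2N}\le1/N$.

A *short circuit* is a sequence $(v_1,S_1,\dots,v_l,S_l)$ of distinct items and distinct sets, with $l\in\{2,3\}$ and $v_j\in S_{j-1}\cap S_j$, where $S_0=S_l$. An item is eligible for at most $\Delta^2N$ sets, and a set for at most $\Delta DN$ items. So there are at most $|Q|R^lN^{2l}$ candidate sequences. An item lies in two specified sets with probability at most $N^{-2}$, and different items are independent. The expected number of short circuits is therefore at most $|Q|(R^2+R^3)$. Thus

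$$Z:=N\cdot\#\{\text{deviant vertices}\}+3\cdot\#\{\text{short circuits}\}$$

has expectation at most $7R^3|Q|$.

The variable $Z$ is a sum of polynomially many terms, each depending on a bounded number of choices with bounded ranges. The method of conditional expectations therefore finds, in polynomial time, an outcome with $Z\le7R^3|Q|$. We use this outcome.

Call $q$ *good* if it is not deviant and fewer than $N$ of its items lie on short circuits. At most $Z/N\le|Q|/T$ vertices of $Q$ are not good.

*Completeness.* Suppose the labels $\sigma_p,\tau_q$ satisfy every edge. An item $v$ of $q$ lies in $S(p,\sigma_p,\iota_v(p,\sigma_p))$ for $p=h_v(\tau_q)$. So the $|P|N$ cliques $S(p,\sigma_p,i)$ cover $V$. Make them disjoint and cut them into parts of at most $k$ items. Since $|Q|\le\Delta|P|$,

$$OPT(G,r)\le|P|N+\frac{|Q|DN}{k}\le\Big(1+\frac1\lambda\Big)|P|N.$$

*Soundness.* We first show that, in any clique, the items lying on no short circuit belong to a common set. This is clear if there is at most one such item. Otherwise let two of them, $v$ and $v'$, share the set $S$, and suppose a third one $v''$ is outside $S$. Then $v''$ shares a set $S'\ne S$ with $v$ and a set $S''\ne S$ with $v'$. This gives a short circuit through $v$, with $l=2$ if $S'=S''$ and $l=3$ otherwise, a contradiction.

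Now suppose $OPT(G,r)\le(T-3)|P|N$. Then some family $\mathcal A$ of at most $(T-3)|P|N$ sets covers every item lying on no short circuit. Consequently,

$$u_q(\mathcal A)<e^{-T}\quad\text{for every good }q.\tag{1}$$

Let $x(p,\sigma)$ be the fraction of indices $i$ with $S(p,\sigma,i)\in\mathcal A$. Let $w_p=\sum_\sigma x(p,\sigma)$, and let $\bar w_q$ be the average of $w_p$ over the neighbours of $q$. By biregularity, the average of $\bar w_q$ is at most $T-3$. By Markov's inequality, at least a fraction $2/T$ of $Q$ has $\bar w_q\le T-1$. Hence at least a fraction $1/T$ of $Q$ is good and has $\bar w_q\le T-1$.

Fix such a $q$. For a neighbour $p$ and $\tau\in\Gamma$, put

$$z(p,\tau)=1-\prod_{\sigma\in\varphi_{pq}^{-1}(\tau)}(1-x(p,\sigma))\le\min\Big\{1,\sum_{\sigma\in\varphi_{pq}^{-1}(\tau)}x(p,\sigma)\Big\}.$$

Let $y_\tau$ be the average of $z(p,\tau)$ over the neighbours $p$. Then $\sum_\tau y_\tau\le T-1$. Different values of $\tau$ involve disjoint random choices of an item, so $u_q(\mathcal A)=\prod_\tau(1-y_\tau)$. If every $y_\tau$ were at most $1/T$, the inequality $\ln(1-y)\ge-y/(1-y)$ would give $u_q(\mathcal A)\ge e^{-T}$, contrary to (1). So we can label $q$ by some $\tau_q$ with $y_{\tau_q}>1/T$.

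Label each $p$ with $w_p>0$ by $\sigma$ with probability $x(p,\sigma)/w_p$. Label all remaining vertices arbitrarily.

For $q$ as above, less than a fraction $1/(2T)$ of its neighbours have $w_p>2T^2$. The other neighbours therefore contribute more than $1/(2T)$ to $y_{\tau_q}$. For each of them, $pq$ is satisfied with probability at least $z(p,\tau_q)/(2T^2)$. Thus more than a fraction $1/(4T^3)$ of the edges at $q$ are satisfied in expectation. It follows that some labelling satisfies more than a fraction $1/(4T^4)\ge\delta$ of all edges.

The two cases of Theorem 3.1 therefore give optimal values whose ratio exceeds $(T-3)/(1+\frac1\lambda)\ge T-4$. □

## 4 Approximation

### 4.1 Set-cover-based algorithm

Assume that, for each $i$, we have a $\rho_i$-approximation for $i$-set cover. The loss in the factor $\rho_k+1$ comes from the term $r(V)$ in Proposition 2.2. We reduce it by a greedy stage, like that of Johnson [9], which rewards both completed items and processed volume.

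Fix an integer $3\le J\le k$, and let $\mu=\lceil\sqrt{kJ}\rceil$ and $K=k+\mu$. For a vector $s$ of residual orders, call $v$ *active* if $s(v)>0$, and define the weight

$$w(s)=\#\{\text{active items}\}+\mu\,s(V).$$

We consider batches of active items whose amounts do not exceed the residual orders. The *gain* of such a batch is the decrease in $w$ when it is processed.

**Algorithm 4.1**

**Step 1** *Set $s=r$. For $i=K,K-1,\dots,1$, perform phase $i$: while some batch has gain at least $i$, process it and update $s$. Let $s_i$ be the residual vector after phase $i$.*

**Step 2** *For each $i\le J$, cover the active items of $s_i$ by cliques of size at most $i$, using the $\rho_i$-approximation. Apply Proposition 2.2 to $s_i$, and add the batches of phases $K,\dots,i$.*

**Step 3** *Return the best of these $J$ solutions.*

Within a given clique, a batch of maximum gain is found by serving the smallest residual orders first. This maximizes both the number of completed items and the volume. Every batch in Step 1 lowers $w$ by at least 1, so the algorithm runs in polynomial time.

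The next lemma uses the forest rounding argument of Lenstra, Shmoys and Tardos [13].

**Lemma 4.2** *Let $m=OPT(G,r)$. For every $i$, we have $w(s_i)\le(i+1)m$, and the active items of $s_i$ can be covered by at most $m$ cliques of size at most $i$.*

**PROOF.** The residual instance has an acyclic solution with at most $m$ batches. Call an item *private* if it lies in only one of them. Root each tree at a batch, and assign every other item to one of its child batches. A batch is assigned at most one item, namely its parent.

Let the batch $B$ have $p_B$ private items and total amount $\ell_B$. Its gain with respect to $s_i$ is at least $p_B+\mu\ell_B$. Since phase $i$ has ended, $p_B+\mu\ell_B<i$. Hence

$$w(s_i)\le\sum_B(p_B+1+\mu\ell_B)\le(i+1)m.$$

Also $p_B\le i-1$, so the private and assigned items of the batches form the required cliques. □

**Theorem 4.3** *For $3\le J\le k$, the approximation factor of Algorithm 4.1 is at most*

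$$H_k-\frac1J\sum_{i=1}^J(H_i-\rho_i)+2\sqrt{\frac Jk}+\frac{H_J+3}{J}.$$

**PROOF.** Let $m=OPT(G,r)$, and let $a_h$ be the number of batches of phase $h$. Write $w_h=w(s_h)$ and $w_{K+1}=w(r)$. Then $w_{K+1}\le Km$ and $ha_h\le w_{h+1}-w_h$. By Lemma 4.2, the $i$th solution of Step 2 has at most

$$\sum_{h\ge i}a_h+\rho_im+\frac{i+1}{\mu}\,m\tag{2}$$

batches. We average (2) over $i=1,\dots,J$. For the first term,

$$
\begin{aligned}
\frac1J\sum_{i=1}^J\sum_{h\ge i}a_h
&=\sum_{h>J}a_h+\frac1J\sum_{h\le J}ha_h
\le\sum_{h=J+1}^K\frac{w_{h+1}-w_h}{h}+\frac{w_{J+1}}{J}\\
&=\frac{w_{K+1}}{K}+\sum_{h=J+1}^K\frac{w_h}{h(h-1)}
\le\Big(1+H_K-H_J+\frac2J\Big)m.
\end{aligned}
$$

The last step uses Lemma 4.2 and $\frac{h+1}{h(h-1)}=\frac1h+\frac2{h(h-1)}$.

The last term of (2) has average $\frac{J+3}{2\mu}m\le\sqrt{J/k}\,m$. It remains to substitute

$$H_K\le H_k+\frac\mu k\le H_k+\sqrt{\frac Jk}+\frac1J
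\qquad\text{and}\qquad
1-H_J=\frac{H_J}{J}-\frac1J\sum_{i=1}^JH_i.\qquad\square$$

**Corollary 4.4** *Suppose $\rho_i\le H_i-\gamma+o(1)$ as $i\to\infty$, for a constant $\gamma$. Then the $k$-batch consolidation problem is approximable within $H_k-\gamma+o(1)$ as $k\to\infty$. In particular, it is approximable within $H_k-0.64$ for every sufficiently large fixed $k$.*

**PROOF.** Take $J=\lceil k^{1/3}\rceil$ in Theorem 4.3. By [6, Theorem 3 and Remark 1], the hypothesis holds with $\gamma=\frac43-\ln2>0.64$. □

### 4.2 Local-search-based algorithm

The error terms in Theorem 4.3 are substantial for small $k$. We now give an algorithm whose guarantee holds for every $k$.

For the rest of Section 4, fix $\Lambda$ and let $(G,r)$ denote the instance constructed in Proposition 2.3. Let $\mathcal B^*$ be the solution described there, and let $m$ now denote its number of batches. If $X$ is the item set of a union of components of $\mathcal B^*$, let $m(X)$ be the number of batches in these components. Put $b(v)=\lceil r(v)\rceil\le\Lambda$ and $M=3\Lambda L^2$.

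As in [7], we use Rosenthal's potential [14],

$$\Phi(\mathcal B)=\sum_{B\in\mathcal B}H_{|B|}.$$

A *move* chooses a set $X$ of at most $M$ items and deletes them from all their batches, discarding empty batches. It then processes the orders of $X$ in at most $M$ new batches containing only items of $X$.

**Algorithm 4.5**

**Step 1** *Process each item $v$ alone in $b(v)$ batches.*

**Step 2** *While some move lowers $\Phi$, or preserves $\Phi$ and lowers the number of batches, perform it.*

**Step 3** *Return the final solution $\mathcal B$.*

For each $X$ there is a bounded number of families of new cliques, and a maximum flow computation decides whether a family can process the orders of $X$. The potential is a multiple of $1/k!$ and always satisfies $|\mathcal B|\le\Phi(\mathcal B)\le\Lambda|V|$. So the running time is polynomial.

**Theorem 4.6** *For every fixed $k\ge2$ and $\epsilon>0$, the $k$-batch consolidation problem is approximable within $H_k+\epsilon$.*

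**PROOF.** Give each item the *price* $\pi(v)=\sum_{B\in\mathcal B:\,v\in B}1/|B|$, so that $\pi(V)=|\mathcal B|$. Deleting $i$ items from a batch of $j$ items lowers its potential by $H_j-H_{j-i}\ge i/j$, where $H_0=0$. Hence deleting a set $X$ lowers $\Phi$ by at least $\pi(X)$.

Let $X$ be the item set of a component of $\mathcal B^*$. Deleting $X$ and inserting the batches of this component is a move, and the insertion raises $\Phi$ by at most $H_km(X)$. No move lowers $\Phi$, so $\pi(X)\le H_km(X)$. Summing over the components gives $|\mathcal B|\le H_km$. By Proposition 2.3, a sufficiently large $\Lambda$ gives the theorem. □

### 4.3 The case k = 2

For $k=2$, Theorem 4.6 gives only $\frac32+\epsilon$. To go below $\frac32$, we take the best of three solutions.

Let $d(v)\ge b(v)$ be the number of batches of $\mathcal B^*$ containing $v$. The analysis uses two parameters:

$$t=\#\{\text{components of }\mathcal B^*\},\qquad e=\sum_{v\in V}(d(v)-b(v)).$$

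The two-item batches of $\mathcal B^*$ form a spanning forest $F^*$ of $G$ with $|V|-t\le m$ edges.

The first solution is good when $t$ is large. As with the double moves of [7], we profit from deleting both items of a batch at once.

**Lemma 4.7** *For $k=2$, Algorithm 4.5 returns at most $\frac32m-\frac14t$ batches.*

**PROOF.** Form a multigraph whose vertices are the components of $\mathcal B^*$. Each two-item batch of $\mathcal B$ gives an edge, possibly a loop, between the components of its items. The move that reinserts $v$ alone shows that $\pi(v)\le\Lambda$. So $v$ lies in at most $2\Lambda$ batches of $\mathcal B$, and every vertex of the multigraph meets at most $2\Lambda L$ edges.

Take an inclusionwise minimal set of edges covering all vertices that meet an edge. It consists of vertex-disjoint stars and single loops. Consider one of them, with $q$ vertices and item set $X$. It has at least $q/2$ edges. Also $q\le3\Lambda L$, so reinserting $X$ as in $\mathcal B^*$ is a move.

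A two-item batch of $\mathcal B$ inside $X$ contributes 1 to $\pi(X)$, but its deletion lowers $\Phi$ by $\frac32$. Hence deleting $X$ lowers $\Phi$ by at least $\pi(X)+q/4$, and so

$$\pi(X)\le\tfrac32m(X)-\tfrac14q.$$

Next let $X$ be the item set of a vertex that meets no edge. All batches of $\mathcal B$ meeting $X$ have one item, so $\pi(X)$ is their number. We know that $\pi(X)\le\frac32m(X)$. In case of equality, reinserting $X$ as in $\mathcal B^*$ would lower the number of batches without raising $\Phi$, which is impossible. Since $\pi(X)$ is an integer, $\pi(X)\le\frac32m(X)-\frac12$.

Summing these inequalities proves the lemma. □

The second solution is good when $e$ is large. Its potential anticipates the batches that are saved when an item loses its partners.

**Lemma 4.8** *For $k=2$, one can find in polynomial time a solution with at most $\frac32m-\frac{e^2}{16m+4e}$ batches.*

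**PROOF.** A *bundle* consists of $j\ge1$ two-item batches and $j'\ge0$ one-item batches. All of them contain a designated item, the *hub*, whose total amount in them is at most $j+j'-1$. The other items of these batches are its *partners*. A *marked solution* is a solution together with a family of bundles, no two sharing a batch. Its potential is

$$\Psi=\Phi-\sum_{\text{bundles}}\frac1{j+1}.$$

We extend moves to marked solutions. A bundle whose hub is deleted loses its mark. If the hub stays but all its partners are deleted, the bundle is replaced by $j+j'-1$ unmarked batches of the hub alone. Other bundles stay marked. The inserted batches may carry any valid bundles.

Start as in Algorithm 4.5, and perform moves while they lower $\Psi$. Each candidate insertion is tested by a linear program of bounded size. The potential $\Psi$ is a multiple of $1/(M+1)!$ and lies between the number of batches and $\Lambda|V|$. So the search takes polynomial time.

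In the final solution, define prices as before, with one change. In each two-item batch of a bundle, transfer $\frac1{j(j+1)}$ from the price of the hub to that of its partner. The total price is still the number of batches. The bundle contributes $\frac j2+j'-\frac1{j+1}$ to the price of its hub. Each of its two-item batches contributes $\frac12+\frac1{j(j+1)}\le1$ to the price of the partner.

We claim that deleting any set $X$ lowers $\Psi$ by at least the price of $X$. Batches outside bundles are treated as in Theorem 4.6. Consider a bundle in which $i$ batches have their partner in $X$.

- If the hub is in $X$, the potential of these batches falls from $\frac32j+j'-\frac1{j+1}$ to $j-i$. The decrease is the hub's share of the price plus $i$, which suffices.
- If the hub is not in $X$ and $i\ge1$, the decrease is $\frac i2+\frac1{j-i+1}-\frac1{j+1}$, also when $i=j$. This is at least $i\big(\frac12+\frac1{j(j+1)}\big)$, which suffices.

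In the remaining case nothing changes, so the claim holds. As in Theorem 4.6, the final number of batches is therefore at most the potential of any marked solution whose components have at most $M$ items and $M$ batches.

We obtain such a solution from $\mathcal B^*$. Properly colour the forest $F^*$ with two colours, and choose a colour class contributing at least $e/2$ to $e$. No batch of $\mathcal B^*$ contains two items of this class.

For $v$ in the class, define the *room* of a batch containing $v$ as 1 minus the amount of $v$ in it. These rooms total $d(v)-r(v)\ge d(v)-b(v)$. Scan the batches containing $v$, closing a group whenever its total room reaches 1. Each closed group has room less than 2, and the leftover has room less than 1. If $g_v$ groups are closed, then $d(v)-b(v)<2g_v+1$, and so $d(v)-b(v)\le2g_v$. Altogether we get $g\ge e/4$ disjoint groups.

Mark each group with $j\ge1$ two-item batches as a bundle. Repack each group with $j=0$ into one batch fewer. In both cases the potential drops by $\frac1{j+1}$. Initially it is at most $\frac32m$, and the values of $j$ total at most $m$. By the Cauchy–Schwarz inequality, the total drop is at least

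$$\frac{g^2}{m+g}\ge\frac{e^2}{16m+4e}.\qquad\square$$

The third solution is good when both parameters are small. In the *matroid 3-parity problem*, the ground set of a matroid is partitioned into triples, and one seeks the largest number of triples with an independent union. For every fixed $\eta>0$, the algorithm of Lee, Sviridenko and Vondrák [11] finds at least a fraction $\frac23-\eta$ of this number in polynomial time, given an independence oracle.

**Lemma 4.9** *For $k=2$ and fixed $0<\eta<\frac23$, one can find in polynomial time a solution with at most $(\frac43+\eta)m+t+\frac23e$ batches.*

**PROOF.** Call a spanning forest of $G$ *proper* if every $v$ has degree at most $b(v)$ in it. Deleting at most $d(v)-b(v)$ edges at each $v$ makes $F^*$ proper. So some proper forest has at least $|V|-t-e$ edges.

Finding a largest proper forest is a matroid 3-parity problem. Take the direct sum of the graphic matroid of $G$ and, for each $v$, the uniform matroid that allows at most $b(v)$ of the edges at $v$. The three copies of an edge form a triple. We can therefore find a proper forest $F$ with at least $(\frac23-\eta)(|V|-t-e)$ edges. Its number of trees is at most

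$$t+(\tfrac13+\eta)(|V|-t)+\tfrac23e\le t+(\tfrac13+\eta)m+\tfrac23e.$$

Root each tree of $F$ at a leaf, or at its only vertex, and process its items from the bottom up. Each item first fills the last batch of each of its children. It then puts the rest of its order into new batches, all full except possibly the last.

A nonroot item $v$ has at most $b(v)-1<r(v)$ children. So it fills all their last batches and opens a batch of its own. The root proceeds in the same way as far as its order allows. Since the root has at most one child, at most one batch of the tree is not full.

The number of batches is thus at most $r(V)$ plus the number of trees, and $r(V)\le m$. □

**Theorem 4.10** *The 2-batch consolidation problem is approximable within $1.498$.*

**PROOF.** Take $\eta=10^{-4}$ and $\Lambda=10^4$, and return the best of the three solutions.

- If $t\ge0.012m$, Lemma 4.7 gives at most $1.497m$ batches.
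- If $e\ge0.227m$, Lemma 4.8 gives at most $1.497m$ batches, because $0.227^2/16.908>0.003$.
- Otherwise Lemma 4.9 gives at most $(\frac43+10^{-4}+0.012+\frac23\cdot0.227)m<1.497m$ batches.

By Proposition 2.3, the factor for the original instance is at most $1.497(1+10^{-4})^2<1.498$. □

## 5 Further research

For large $k$, the upper and lower bounds now differ by an additive $O(\ln\ln k)$, as they do for $k$-set cover. For small $k$ much more room remains. We do not know whether the factor $H_k-\frac12$ can be attained for every $k\ge3$, and for $k=2$ the bounds are $1.0021$ [10] and $1.498$. Our local searches use very large neighbourhoods, so it would also be useful to reach the same factors with practical running times.
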